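# A Sharp Spectral Lower Bound for Strongly Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Gaussian series is strongly mixing exactly when it has a spectral density and the canonical correlation operator between its past and future is compact. We show that a one-sided form of this equivalence survives without normality. Every strictly stationary series with finite, positive variance that is strongly mixing in Rosenblatt's sense has a spectral density $p$ for which $|Q|^2/p$ belongs to $L^q$ for all finite $q$, where $Q$ is some nonzero polynomial. No mixing rate or higher moment is assumed. Equivalently, $p$ dominates the spectral density of a strongly mixing Gaussian series. The bound cannot be improved, since every even, nonnegative, integrable function that satisfies it dominates such a Gaussian density. The canonical correlation operator of the original series need not be compact.

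*MSC:* primary 60G10; secondary 62H20, 62M15

*Keywords:* Canonical correlation; Helson–Sarason theorem; Spectral density; Strong mixing

## 1. Introduction

The canonical correlations between the past and future of a stationary series (Jewell and Bloomfield [12]) measure how much of the future can be predicted linearly. Eubank and Hsing [9] obtain them as the singular values of an operator $T$ between two reproducing kernel Hilbert spaces. Their Theorem 3 identifies compactness of $T$ with a property that they call strong mixing, and it does not require normality. That property is defined through correlations between linear spans, so both sides of the equivalence depend only on the covariance function. In this paper we ask how much remains true when strong mixing has its usual meaning (Rosenblatt [17]), which concerns all events in the past and the future.

For Gaussian series the answer is classical. By results of Kolmogorov and Rozanov [14], Helson and Sarason [10] and Sarason [18], such a series is strongly mixing if and only if it has a spectral density of the form

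$$p(\theta)=|Q(e^{i\theta})|^2e^{\varphi(\theta)},\tag{1}$$

where $Q$ is a nonzero polynomial and $\varphi$ has vanishing mean oscillation. Bradley [6] and Bingham [2] survey this theory, and Zhao [21] treats the corresponding question for interlaced index sets. These criteria extend to non-Gaussian series when mixing is measured by linear correlations. They do not apply under Rosenblatt's condition, which allows large correlations to be carried by events of small probability.

Much less is known under Rosenblatt's condition alone. It implies that a spectral density exists and that $\log p$ is integrable. Bradley [4,5] studied the alternative between tightness and dissipation of the partial sums, and Peligrad and Wu [15] proved a central limit theorem for Fourier transforms at almost every frequency. We know of no published bound on the measure of $\{p<\delta\}$, under strong mixing alone, beyond what follows from integrability of $\log p$. Borichev, Sodin and Weiss [3] study a question of the same kind for series that take finitely many values.

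We will show that, for a suitable polynomial $Q$, the set $\{p<\delta|Q|^2\}$ has measure $O(\delta^q)$ for every $q$. It follows that $p$ dominates a density of the form (1). Thus, dropping normality does not allow the spectrum of a strongly mixing series to become any smaller, although it does allow it to become larger.

Section 2 fixes notation and lists the published results that we use. Section 3 states the lower bound, its sharpness and its consequences for $T$, and Section 4 gives examples. In Section 5 we derive the bound from three lemmas. The remaining proofs are in the Appendix.

## 2. Strong mixing and canonical correlations

By a *series* we mean a real, strictly stationary process $\{Z(t):t\in\mathbb Z\}$ with mean zero and finite, positive variance. Let $\mathcal F_t$ and $\mathcal G_t$ be the completed $\sigma$-fields generated by $\{Z(u):u\le t\}$ and $\{Z(u):u>t\}$. For two $\sigma$-fields put

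$$\alpha(\mathcal A,\mathcal B)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.$$

The series is *strongly mixing* if $\alpha(n):=\alpha(\mathcal F_0,\mathcal G_{n-1})\to0$. Spectral densities are normalized by $R(t)=\mathbb E[Z(0)Z(t)]=\int_{-\pi}^{\pi}e^{it\theta}p(\theta)\,d\theta$. Up to congruence, the operator $T$ of [9] is the orthogonal projection from the closed linear span of $\{Z(t):t\le0\}$ into that of $\{Z(t):t\ge1\}$.

For a subset $E$ of the circle, $|E|$ is its Lebesgue measure divided by $2\pi$, and $d(\cdot,\cdot)$ is arc distance divided by $2\pi$. The letter $C$, with or without a subscript, denotes an absolute constant. We will use the following facts.

(i) If $X$ and $Y$ are complex variables bounded by 1 and measurable for $\mathcal A$ and $\mathcal B$, then $|\mathbb E XY-\mathbb EX\,\mathbb EY|\le16\alpha(\mathcal A,\mathcal B)$. If they take values in the unit ball of a separable Hilbert space, then $|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le C\alpha(\mathcal A,\mathcal B)$ (Dehling and Philipp [8], Lemma 2.2).

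(ii) The difference of two independent strongly mixing series is strongly mixing. A strongly mixing series has a trivial past tail and is mixing in the ergodic-theoretic sense ([6], §§2.5 and 5). Hence it has a spectral density, and its shift has no nonconstant eigenfunction.

(iii) For a series with a spectral density, $T$ is compact if and only if (1) holds with $\varphi\in\mathrm{VMO}$, the closure of the continuous functions in BMO. For a Gaussian series this is equivalent to strong mixing [10,14,18]. If (1) holds with a smooth $\varphi$, then $T$ is Hilbert–Schmidt (see Peller and Khrushchev [16]).

(iv) If $M$ is the centered Hardy–Littlewood maximal operator on the circle, then $\|\log Mh\|_{\mathrm{BMO}}\le C$ for every nonzero $h\in L^1$ (Coifman and Rochberg [7]).

We realize $Z$ on $\mathbb R^{\mathbb Z}$ with shift $U$. For a random variable $V$ and an event $B$, write $V(t)=V\circ U^t$ and $B(t)=U^{-t}B$. Let $\#_nB$ be the number of $t\in[-n,n]$ for which $B(t)$ occurs. The maximal ergodic theorem, applied to $U$ and $U^{-1}$, gives

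$$\mathbb P(\#_{kn}B>cn\text{ for some }n\ge1)\le 8k\,\mathbb P(B)/c\tag{2}$$

for every integer $k\ge1$ and every $c>0$.

## 3. The lower bound

### 3.1. Statement and sharpness

Our main result is the following.

**Theorem 1.** *Let $Z$ be a strongly mixing series with spectral density $p$. Then there is a nonzero polynomial $Q$, with all its zeros on the unit circle, such that*

$$\int_{-\pi}^{\pi}\left(\frac{|Q(e^{i\theta})|^2}{p(\theta)}\right)^{q}d\theta<\infty\quad\text{for every }0<q<\infty.\tag{3}$$

The next result shows that no stronger lower bound is possible.

**Theorem 2.** *For an even, nonnegative, integrable function $f$ on the circle, the following are equivalent.*

(a) *$f\ge p$ a.e. for the spectral density $p$ of some strongly mixing series.*

(b) *For some nonzero polynomial $Q$, $|Q|^2/f\in L^q$ for every $q<\infty$.*

(c) *$f\ge p_0$ a.e. for the spectral density $p_0$ of some strongly mixing Gaussian series.*

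In particular, the covariance function of any strongly mixing series is a sum $R_0+R_1$ of two covariance functions, where $R_0$ has a nonzero spectral density and a compact canonical correlation operator. The reproducing kernel Hilbert space of the series therefore contains that of $R_0$.

Theorem 2 determines which functions lie above a strongly mixing spectrum. We do not determine which of these functions are themselves such spectra.

### 3.2. Consequences for canonical correlations

**Corollary 3.** *Let $Z$ and $Q$ be as in Theorem 1.*

(a) *For each $1\le r<2$ there is a $c>0$, depending on $Z$, $Q$ and $r$, such that every real trigonometric sum $f(\theta)=\sum_t f_te^{it\theta}$, meaning one with finitely many real coefficients, satisfies $\operatorname{Var}(\sum_t f_tZ(t))\ge c\|Qf\|_{L^r}^2$.*

(b) *At most $\deg Q$ canonical correlations between the past and the future are equal to 1.*

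(c) *If $R(t)=O(|t|^{-k})$ for every $k$, then $T$ is Hilbert–Schmidt.*

Part (c) fails without mixing. A smooth spectral density that vanishes on an arc makes $T$ unitary.

## 4. Examples

**Example 1.** Domination in Theorem 2 cannot be replaced by equality, even for a series with values $\pm1$. Take a stationary renewal process on $\mathbb Z$ whose gaps exceed $n$ with probability $(n+1)^{-5/4}$. Attach independent fair signs to the renewal intervals, and let $Z(t)$ be the sign at time $t$. The sign and the residual lifetime form an irreducible, aperiodic, stationary Markov chain on a countable set. Hence $Z$ is strongly mixing ([6], Theorem 3.2).

Here $R(t)$ is the probability that $0$ and $t$ lie in the same interval, which is of order $|t|^{-1/4}$. Thus $p\notin L^2$. Densities of the form (1) lie in every $L^q$, $q<\infty$, by the John–Nirenberg inequality, so $T$ is not compact.

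**Example 2.** Condition (3) cannot be detected from the growth of partial sums. Let $E_k$ consist of $N_k=2^{2^k}$ equal arcs centered at the multiples of $2\pi/N_k$, with $|E_k|=4^{-k}$, and put

$$p=\Big(1+\sum_{k\ge1}2^k1_{E_k}\Big)^{-1}.$$

This function is even and bounded, and $1/p\in L^q$ for $q<2$. If $1/N_{k+1}\le|I|<1/N_k$, the mean of $1/p$ over the arc $I$ is at most $C2^k\le C\log(1/|I|)$. By Jensen's inequality, a series with this density has $\mathbb E|\sum_{t=1}^ne^{it\theta}Z(t)|^2\ge n/(C\log n)$ for all $\theta$ and $n\ge2$.

However, $4^k\int_{E_k}|Q|^4\to\int|Q|^4$ for each polynomial $Q$, so $|Q|^2/p\notin L^2$ when $Q\ne0$. No strongly mixing series has this spectral density.

## 5. Enlarging the set where the spectrum is small

We now fix a strongly mixing series $Z$. Subtracting an independent copy doubles $p$ and preserves mixing, so we may assume that the law of $Z$ is invariant under $\omega\mapsto-\omega$. A variable $V$ is *odd* if $V(-\omega)=-V(\omega)$.

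The first lemma produces $Q$. Its starting point is the theorem of Schmidt [19] that tight sums come from coboundaries; see also Bradley [5] and Aaronson and Weiss [1].

**Lemma 4.** *There are a nonzero polynomial $Q(z)=\sum_jQ_jz^j$ with all zeros on the unit circle, and an odd complex variable $W$ measurable for both $\mathcal F_0$ and $\mathcal G_{-1}$, such that $Z(t)=\sum_jQ_jW(t-j)$ and*

$$\inf_{n\ge1}\mathbb P\Big(\Big|\sum_{u=1}^ne^{iu\theta}W(u)\Big|\le y\Big)=0\quad\text{for all }\theta\text{ and all }y<\infty.\tag{4}$$

The variable $W$ may have no moments, so we will measure its Fourier sums by medians.

A *marked arc* is a dyadic arc $J$ with $|J|\le1/8$, together with a probability measure $\mu_J$ on $J$. Let $\theta_J$ be its center, put $m_J=1/(4|J|)$, and let $\hat\mu_J(u)=\int e^{iu\theta}d\mu_J(\theta)$. With $m=m_J$, define

$$V_J=\operatorname*{med}_{2m\le t\le3m}\sum_{0<u\le t}\hat\mu_J(u)W(u)+\operatorname*{med}_{2m\le t\le3m}\sum_{-t<u\le0}\hat\mu_J(u)W(u),$$

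$$x_J=\frac1{m(2m+1)}\sum_{|s|\le m}|V_J(s)|^2.$$

Medians are taken separately for real and imaginary parts, and each involves an odd number of terms. Observe that

$$V_J=X+\sum_{-2m<u\le2m}\hat\mu_J(u)W(u)+Y,\tag{5}$$

where $X$ and $Y$ are odd and measurable for $\mathcal F_{-2m}$ and $\mathcal G_{2m}$, respectively.

Suppose that $A_t$, $|t|\le3m$, has increments $A_t-A_{t-1}=\hat\mu_J(t)W(t)$. Then $V_J$ is the difference between the medians of $A_t$ over $[2m,3m]$ and $[-3m,-2m]$. In a set of real numbers, more than half are at least as far from a given point as their median is. Therefore, for any $c\in\mathbb C$ and any set $\mathcal N$ of at most $m/4$ integers,

$$|V_J|^2\le\frac8m\sum_{2m\le|t|\le3m,\ t\notin\mathcal N}|A_t-c|^2.\tag{6}$$

Let $\mathcal J$ be a finite, nonempty family of disjoint marked arcs, with total length $|\mathcal J|=\sum_{J\in\mathcal J}|J|$. Given $\tau,L>0$, we call $\mathcal J$ *$v$-small* if $m_J\ge L/v$ for all $J\in\mathcal J$ and there is an event $B$ such that

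$$\mathbb P(B)\le\tau,\qquad\sum_{J\in\mathcal J}|J|\,\mathbb E[x_J;B^c]\le v|\mathcal J|.\tag{7}$$

It is essential that one event $B$ serves for all the arcs. Put $E_\delta=\{\theta:p(\theta)<\delta|Q(e^{i\theta})|^2\}$.

**Lemma 5.** *For any $\tau,L,\delta>0$ with $|E_\delta|>0$, there is a $C_1\delta$-small family of total length at least $|E_\delta|/2$.*

**Lemma 6.** *There is an absolute constant $C_0\ge2$ with the following property. For every sufficiently large power of two $K$, one can choose $\tau,L,v_*>0$ so that, whenever $\mathcal J$ is $v$-small and $v\le v_*$, there is a $C_0v$-small family $\mathcal I$ with $|\mathcal I|\ge K|\mathcal J|/8$.*

Theorem 1 now follows by an iteration of the kind used by John and Nirenberg [13]. Start from Lemma 5 and apply Lemma 6 a total of $l$ times, which is permitted if $C_1\delta C_0^{l-1}\le v_*$. Total lengths cannot exceed 1, so $|E_\delta|\le2(8/K)^l$. The largest permitted $l$ gives

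$$|E_\delta|=O\big(\delta^{\log(K/8)/\log C_0}\big),\qquad\delta\to0.$$

Since $K$ is arbitrary and $C_0$ is absolute, (3) follows.

The proof of Lemma 6 rests on two observations. Mixing makes a partial sum close to a martingale, unless the past indicates that the exceptional event is likely. The same holds for a reverse martingale and the future (Proposition A3). Furthermore, the past and the future rarely give this indication at nearby times (Proposition A4). The second observation keeps $\tau$ from growing during the iteration, and so removes the need for a mixing rate. The squaring of a small probability in its proof is modeled on the inequality of Hoffmann-Jørgensen [11].

## Appendix

The conventions of Section 5 apply through the proof of Lemma 6.

**Proof of Lemma 4.** Put $W_0=Z(0)$. Suppose that $W_k$ is odd, is measurable for $\mathcal F_0$ and $\mathcal G_{k-1}$, and violates (4) at some $\theta$. We will construct $W_{k+1}$. Write $\zeta=e^{i\theta}$ and $S_n=\sum_{u=1}^n\zeta^uW_k(u)$, and consider the $\mathcal G_k$-measurable random measures $\nu_N=N^{-1}\sum_{n=1}^N\delta_{S_n}$ on $\mathbb C$.

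Let $\{f_j\}$ be dense in the unit ball of $C_0(\mathbb C)$. The vectors $(2^{-j}\int f_j\,d\nu_N)_j$ are bounded in $L^2(\mathbb P;\ell^2)$. By weak compactness and Mazur's lemma, there are deterministic convex combinations of $\{\nu_N:N\ge l\}$ that almost surely converge vaguely, as $l\to\infty$, to a random subprobability measure $\nu$. The failure of (4) gives $\mathbb E\nu(\mathbb C)>0$.

Since $S_{n+1}=\zeta(W_k(1)+S_n\circ U)$, the measure $\nu$ is the image of $\nu\circ U$ under the isometry $z\mapsto\zeta(W_k(1)+z)$. By ergodicity its total mass is a positive constant. Let $A$ be the unique minimizer of the strictly convex, coercive function

$$a\mapsto\int\big(\sqrt{1+|z-a|^2}-|z|\big)\,d\nu(z).$$

This choice of center commutes with isometries of $\mathbb C$. Hence $A$ is odd and $\mathcal G_k$-measurable, and

$$A=\zeta(W_k(1)+A\circ U).\tag{8}$$

The sums $S_n^-=-\sum_{u=1-n}^0\zeta^uW_k(u)$ satisfy $S_n^-=\zeta(W_k(1)+S_{n+1}^-\circ U)$, and $|S_n^-|$ has the law of $|S_n|$. The same construction therefore gives an odd, $\mathcal F_0$-measurable solution $A^-$ of (8). Now $A-A^-=\zeta(A-A^-)\circ U$, so $A-A^-$ is constant by (ii). Being odd, it is zero. Thus $W_{k+1}=-A$ is odd and measurable for $\mathcal F_0$ and $\mathcal G_k$, and

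$$W_k(t)=W_{k+1}(t)-\bar\zeta\,W_{k+1}(t-1).$$

It remains to show that this procedure stops. Suppose that $W_k$ has been constructed, and put $l=\lfloor k/2\rfloor$. The vector $V=(W_k(-l),\dots,W_k(0))$ is measurable for both $\mathcal F_0$ and $\mathcal G_{k-l-1}$. So every event determined by $V$ has a probability $\pi$ with $\pi(1-\pi)\le\alpha(k-l)$.

If $\alpha(k-l)<2/9$, no such probability lies in $[1/3,2/3]$. Coding $V$ as a real variable and taking its median then shows that $V$ has an atom of mass greater than $2/3$, and hence of mass at least $1-\frac32\alpha(k-l)$. Since $Z(0)$ is a function of $V$ and $V(-l-1)$, it has an atom of mass at least $1-3\alpha(k-l)$. This is impossible for large $k$, because $Z(0)$ is not constant. $\square$

**Proof of Lemma 5.** Define $S_t(\theta)$, $t\in\mathbb Z$, by $S_0=0$ and $S_t-S_{t-1}=e^{it\theta}Z(t)$. By the Fejér–Lebesgue theorem, $\mathbb E|S_t(\theta)|^2/|t|\to2\pi p(\theta)$ for almost all $\theta$. Hence there are a set $E'\subset E_\delta$ with $|E'|\ge|E_\delta|/2$, a number $c>0$ and an integer $n_0$ such that

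$$|Q(e^{i\theta})|\ge c,\qquad\mathbb E|S_t(\theta)|^2\le2\pi\delta|t|\,|Q(e^{i\theta})|^2\qquad(\theta\in E',\ |t|\ge n_0).$$

Let $\mathcal J$ consist of all dyadic arcs of length $1/(4m)$ that meet $E'$, where $m\ge n_0$ will be chosen large. Mark each $J$ with a point mass at some $\theta\in E'\cap J$. For this $\theta$, put

$$A_t=\frac{S_t(\theta)+b_t}{Q(e^{i\theta})},\qquad b_t=\sum_jQ_je^{ij\theta}\sum_{0\le k<j}e^{i(t-k)\theta}W(t-k).$$

Then $A_t$ has increments $e^{it\theta}W(t)$. Also, $|b_t|\le\Gamma_0(t)$ for a finite random variable $\Gamma_0$ that does not depend on $\theta$.

By (2), we can choose $y$, independently of $m$, so that $B=\{\#_{4m}\{\Gamma_0>y\}>m/4\}$ has probability at most $\tau$. On $B^c$, apply (6) to each $V_J(s)$, $|s|\le m$, with center zero and with the times at which $\Gamma_0>y$ omitted. This gives

$$\mathbb E[x_J;B^c]\le C\delta+Cy^2/(c^2m).$$

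A sufficiently large $m$ now meets both requirements for $C_1\delta$-smallness. $\square$

**Proposition A1.** *Let $X$, $M$ and $Y$ be random vectors in $\mathbb C^n$ that are measurable for $\mathcal F_{a-g}$, $\mathcal G_a\cap\mathcal F_b$ and $\mathcal G_{b+g}$, where $a<b$ and $g\ge1$. The cases $a=-\infty$, $X=0$ and $b=\infty$, $Y=0$ are allowed. If $M$ is odd and $h(z)=1-e^{-\beta|z|^2}$ with $\beta>0$, then*

$$\mathbb Eh(M)\le4\,\mathbb Eh(X+M+Y)+128\,\alpha(g).$$

**Proof.** The function $1-h$ is the characteristic function of a Gaussian vector $\gamma$. Let $\chi$ be the characteristic function of $M$, and let $M'$ be an independent copy of $M$. Two applications of (i), followed by the Cauchy–Schwarz inequality, give

$$1-\mathbb Eh(X+M+Y)\le\mathbb E|\chi(\gamma)|+32\alpha(g)\le\{1-\mathbb Eh(M-M')\}^{1/2}+32\alpha(g).$$

Since $M'$ is symmetric and $\max(|M-M'|,|M+M'|)\ge|M|$, we have $\mathbb Eh(M-M')\ge\mathbb Eh(M)/2$. Now use $\sqrt{1-x}\le1-x/2$. $\square$

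**Proposition A2.** *For every $y>0$ there is an $m_0$ such that $\mathbb P(|V_J|\le y)\le9/10$ for all marked arcs with $m_J\ge m_0$.*

**Proof.** Otherwise there is a sequence of marked arcs with $\mathbb P(|V_J|\le y)>9/10$, $m_J\to\infty$ and $\theta_J\to\theta$. Along it, $\hat\mu_J(u)\to e^{iu\theta}$ for each $u$. Choose $g$ with $128\alpha(g)\le0.01$ and $y'>0$ with $\mathbb P(\sum_{u=1}^g|W(u)|>y')\le0.01$. Take $\beta=0.01/(y+2y')^2$ in the definition of $h$.

Fix $n$. For large $m_J$, delete from (5) the terms with $-g<u\le0$ or $n<u\le n+g$. What remains has the form $X+M+Y$ of Proposition A1, with $M=\sum_{u=1}^n\hat\mu_J(u)W(u)$ and $\mathbb Eh(X+M+Y)\le0.13$. So $\mathbb Eh(M)\le0.53$. Passing to the limit gives $\mathbb Eh(\sum_{u=1}^ne^{iu\theta}W(u))\le0.53$ for every $n$, which contradicts (4). $\square$

**Proposition A3.** *There is an absolute constant $\kappa_0\in(0,1)$ for which the following holds. Let $0<\kappa\le\kappa_0$ and $\alpha(g)\le\varepsilon\le\kappa^2$, and let $(\mathcal A,\mathcal B)$ be $(\mathcal F_0,\mathcal G_g)$ or $(\mathcal G_0,\mathcal F_{-g})$. Let $\xi,A,G,F$ be random vectors in $\mathbb C^n$, where $A$ is $\mathcal A$-measurable and $F$ is odd and $\mathcal B$-measurable. Assume that $\xi_j=A_j+G_j+F_j$ outside an event $D_j$ for each $j$, and that*

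$$\mathbb E|\xi|^2\le1,\qquad\mathbb P(|G|^2>\kappa)\le\varepsilon,\qquad\mathbb P(\cup_jD_j)\le\kappa.$$

*Then there is an event $N$ with $\mathbb P(N)\le2\varepsilon/\kappa$ such that*

$$\sum_j\mathbb E\big[|A_j-\mathbb E(\xi_j|\mathcal A)|^2;\ N^c\cap\{\mathbb P(D_j|\mathcal A)\le\kappa\}\big]\le C\kappa.$$

**Proof.** Take $\beta=\kappa$ in Proposition A1. The hypotheses give $\mathbb Eh(A+F)\le C\kappa$, and hence $\mathbb E\min(1,\kappa|F|^2)\le C\kappa$. Put $F^\circ=F1\{|F|^2\le1/\kappa\}$. Then

$$\mathbb E|F^\circ|^2\le C,\qquad\mathbb P(F\ne F^\circ)\le C\kappa,\qquad\mathbb EF^\circ=0.$$

By the Hilbert space inequality in (i),

$$\mathbb E|\mathbb E(F^\circ|\mathcal A)|^2=\mathbb E\langle\mathbb E(F^\circ|\mathcal A),F^\circ\rangle\le C\varepsilon/\kappa\le C\kappa.\tag{9}$$

Let $N$ be the union of the events

$$\{\mathbb P(F\ne F^\circ|\mathcal A)>\mathbb P(F\ne F^\circ)+\kappa\}\quad\text{and}\quad\{\mathbb P(|G|^2>\kappa\,|\,\mathcal A)>\kappa\}.$$

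Each has probability at most $\varepsilon/\kappa$, the first by the definition of $\alpha$ and the second by Markov's inequality.

Put $O_j=D_j\cup\{F\ne F^\circ\}\cup\{|G|^2>\kappa\}$ and $q_j=\mathbb P(O_j|\mathcal A)$. On $N^c\cap\{\mathbb P(D_j|\mathcal A)\le\kappa\}$ we have $q_j\le C\kappa\le1/2$, provided that $\kappa_0$ is small. Outside $O_j$ we have $A_j=\xi_j-F_j^\circ-G_j$. Multiplying by $1_{O_j^c}$ and conditioning on $\mathcal A$ gives

$$(1-q_j)\{A_j-\mathbb E(\xi_j|\mathcal A)\}=q_j\mathbb E(\xi_j|\mathcal A)-\mathbb E(F_j^\circ|\mathcal A)-\mathbb E\big((\xi_j-F_j^\circ)1_{O_j}|\mathcal A\big)-\mathbb E(G_j1_{O_j^c}|\mathcal A).$$

Square, integrate over the stated event and sum over $j$. The first term contributes at most $C\kappa^2$, and the second is covered by (9). The square of the third is at most $q_j\mathbb E(|\xi_j-F_j^\circ|^2|\mathcal A)$, so it contributes at most $C\kappa$. The fourth contributes at most $\mathbb E[|G|^2;|G|^2\le\kappa]\le\kappa$. $\square$

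**Proposition A4.** *Let $\mathbb P(B)\le\tau$, $\kappa>0$ and $g\ge1$, and let $K\ge128$ be a power of two. For powers of two $r\ge2g$, define*

$$D_r=\{\#_{3n}B>n\text{ for some }n\ge Kr\},$$

$$H_r^-=\{\mathbb P(D_r|\mathcal F_0)>\kappa\},\qquad H_r^+=\{\mathbb P(D_r|\mathcal G_0)>\kappa\}.$$

*Let $B_1$ be the event that $H_r^-(t_1)\cap H_r^+(t_2)$ occurs for some such $r$ and some $t_1,t_2\in[-4r,4r]$. Then $\mathbb P(\cup_rD_r)\le40\tau$ and*

$$\mathbb P(B_1)\le C\Big(\frac\tau{\kappa K}+\frac{\tau^2}{\kappa^2}+\alpha(g)\Big).$$

**Proof.** Let $D=\{\#_{5n}B>n\text{ for some }n\ge1\}$. By (2), $\mathbb P(D)\le40\tau$. Moreover, $D_r(t)\subset D(s)$ when $|t-s|\le2Kr$. This proves the first assertion. Put

$$\Lambda=\{\sup_n\mathbb P(D|\mathcal F_n)>\kappa\},\quad\Lambda^-=\{\sup_{n\le0}\mathbb P(D|\mathcal F_n)>\kappa\},\quad\Lambda^+=\{\sup_{n\ge g}\mathbb P(D|\mathcal G_n)>\kappa\}.$$

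By Doob's inequality each of these has probability at most $40\tau/\kappa$. Since $\Lambda^-\in\mathcal F_0$ and $\Lambda^+\in\mathcal G_g$,

$$\mathbb P(\Lambda^-\cap\Lambda^+)\le C\tau^2/\kappa^2+\alpha(g).\tag{10}$$

For $|t-s|\le2Kr$ we have, up to null sets,

$$H_r^-(t)\subset\Lambda(s),\qquad H_r^-(t)\subset\Lambda^-(s)\ \text{ if }t\le s,\qquad H_r^+(t)\subset\Lambda^+(s)\ \text{ if }t\ge s+g.\tag{11}$$

Call a time $s$ *$r$-fresh* if $H_r^-(t)$ occurs for some $|t-s|\le4r$, while $H_{r'}^-(t')$ occurs for no pair with $r'\ge r$ and $s-Kr'\le t'\le s-5r$.

Suppose that $B_1$ occurs with the value $r$ and that $0$ is not $r$-fresh. By (11), $\Lambda^-(s)\cap\Lambda^+(s)$ then occurs for all $s\in[-5r,-4r-g]$. There are more than $r/2$ such $s$. By (2) and (10), this case has probability at most $C(\tau^2/\kappa^2+\alpha(g))$.

It remains to bound the probability that $0$ is fresh for some $r$, which we do by mass transport. Give each fresh time $s$ its least value of $r$, and let it send mass $4/(Kr)$ to each integer in $(s+Kr/4,\,s+Kr/2]$. It sends a total mass of one. By (11), an integer $x$ can receive mass only if $\Lambda(x)$ occurs.

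Suppose that $s<s'$ both send mass to $x$, with values $r$ and $r'$. Then $Kr'/4<x-s'<Kr/2$, so $r'\le r$. Choose $t$ with $|t-s|\le4r$ for which $H_r^-(t)$ occurs. Since $t\ge s'-Kr$, the freshness of $s'$ forces $t>s'-5r'$. Hence $s'-s<9r$. It follows that

$$Kr'/2\ge x-s'>Kr/4-9r\ge Kr/8,$$

so $r'>r/4$.

In particular, $x$ has only finitely many senders. If $s$ is the earliest and $r$ is its value, they all lie in $[s,s+9r)$, and each sends at most $16/(Kr)$. Thus $x$ receives at most $144/K$. By stationarity, the expected mass sent from $0$ equals the expected mass received there. Therefore

$$\mathbb P(0\text{ is fresh})\le144\,\mathbb P(\Lambda)/K\le C\tau/(\kappa K).\qquad\square$$

The next result is a variant of the classical estimate for the Marcinkiewicz integral. Put $\ell_J(\theta)=|J|+d(\theta,\theta_J)$ and $\psi_J=(|J|/\ell_J)^2$.

**Proposition A5.** *Every finite family of disjoint arcs has a subfamily, with at least half the total length, for which $\sup_\theta\sum_J\psi_J(\theta)\le44$.*

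**Proof.** Integrals here are with respect to normalized measure, so $\int\psi_J\le2|J|$. If $|J'|\ge|J|$ and $\theta\in J$, then $\psi_{J'}(\theta_J)\le\frac94\psi_{J'}(\theta)$. Consequently,

$$\sum_J|J|\sum_{J':|J'|\ge|J|}\psi_{J'}(\theta_J)\le\frac92\sum_J|J|.$$

Keep the arcs whose inner sum is at most 9. They carry at least half the length.

Given $\theta$, let $J_0$ minimize $\ell_J(\theta)$ among the kept arcs. If $J$ is kept and $|J|\ge|J_0|$, then $\ell_J(\theta_{J_0})\le2\ell_J(\theta)$. These arcs therefore contribute at most 36. If $J$ is kept and $|J|<|J_0|$, then $|J_0|+d(\theta,y)\le2\ell_J(\theta)$ for $y\in J$, so

$$\psi_J(\theta)\le4|J_0|\int_J(|J_0|+d(\theta,y))^{-2}\,dy.$$

These arcs contribute at most 8. $\square$

**Proof of Lemma 6.** Let $C_2\ge1$ be the absolute constant in (17) below, which does not depend on the choices made here. Set

$$\kappa=\frac{3C_2}K,\qquad\tau=\frac{\kappa^2}{3C_2},\qquad\varepsilon=\frac{\kappa\tau}{3C_2},$$

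where $K\ge128$ is so large that $\kappa\le\min(\kappa_0,1/20)$. Then $40\tau\le\kappa$ and $\varepsilon\le\kappa^2$. Choose $g$ with $\alpha(g)\le\varepsilon$. With $\Gamma=\sum_{u=1}^g|W(u)|$, choose $L$ so that $\mathbb P(\Gamma^2>\kappa L)\le\varepsilon$.

Step 3 will produce the absolute constant $C_0$. Let $m_0\ge2g$ be a power of two for which Proposition A2 holds with $y=5\sqrt{C_0L}$, and put $v_*=L/(Km_0)$. Now let $\mathcal J$ be $v$-small, with $v\le v_*$ and exceptional event $B$.

*Step 1: a regular subfamily.* Define

$$\tilde V_J=V_J1\{\#_{m_J}B\le m_J\}.$$

By stationarity,

$$\mathbb E[x_J;B^c]=\frac{\mathbb E[|V_J|^2\,\#_{m_J}B^c]}{m_J(2m_J+1)}\ge\frac{\mathbb E|\tilde V_J|^2}{2m_J}.$$

Apply Proposition A5, and then use (7) and Markov's inequality. We obtain a subfamily, whose union $E$ satisfies $|E|\ge|\mathcal J|/4$, for which

$$\sum_J\psi_J\le44,\qquad\mathbb E|\tilde V_J|^2\le8vm_J.\tag{12}$$

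From now on $J$ ranges over this subfamily.

*Step 2: the larger arcs.* Let $\mathcal I$ consist of the maximal dyadic arcs $I$ with $m_I\ge m_0$ and $|I\cap E|\ge|I|/K$. Since $m_J\ge L/v\ge Km_0$, the ancestor of $J$ of length $K|J|$ has both properties. Thus each $J$ lies in exactly one $I\in\mathcal I$, and $m_J\ge Km_I$.

For a random variable $V$, define

$$\Pi_JV=\sum_{|k|<m_J}\frac{m_J-|k|}{m_J^2}e^{ik\theta_J}V(k),\qquad\Phi_J(\theta)=\sum_{|k|<m_J}\frac{m_J-|k|}{m_J^2}e^{ik(\theta_J-\theta)}.$$

The function $\Phi_J$ is a Fejér kernel scaled to have maximum 1. It satisfies $0\le\Phi_J\le\min(1,9\psi_J)$. Also, $\Phi_J\ge1/2$ on $J$, because $|k(\theta-\theta_J)|\le\pi/4$ there.

For $J\subset I$ let $a_J=|J|/|I\cap E|$. Mark $I$ with

$$d\mu_I=c_I^{-1}\sum_{J\subset I}a_J\Phi_J\,d\mu_J,$$

where $c_I\in[1/2,1]$ makes the total mass one, and put

$$e_I=c_I^{-1}\sum_{J\subset I}a_J\Pi_JV_J,\qquad\xi_I=c_I^{-1}\sum_{J\subset I}a_J\Pi_J\tilde V_J.$$

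By (5) and the definition of $\mu_I$,

$$e_I=X_I+\sum_{-Km_I<u\le Km_I}\hat\mu_I(u)W(u)+Y_I,\tag{13}$$

with $X_I$ and $Y_I$ odd and measurable for $\mathcal F_{-Km_I}$ and $\mathcal G_{Km_I}$.

We need two estimates for $\xi_I$. The $\Pi_J$ are self-adjoint functions of the unitary shift on $L^2(\mathbb P)$, and (12) gives $\|\sum_J\Pi_J^2\|\le\sup_\theta\sum_J\Phi_J^2\le C$. Since $a_Jm_J=1/(4|I\cap E|)\le Km_I$, it follows that

$$\mathbb E|\xi_I|^2\le C\sum_{J\subset I}a_J^2\,\mathbb E|\tilde V_J|^2\le CKvm_I.\tag{14}$$

Next, let $|t|\le3m_I$, and let $\Delta$ be either $\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_0)$ or $\mathbb E(\cdot|\mathcal G_t)-\mathbb E(\cdot|\mathcal G_0)$. Stationarity and the orthogonality of martingale differences give

$$\sum_{k\in\mathbb Z}\mathbb E|\Delta\tilde V_J(k)|^2\le|t|\,\mathbb E|\tilde V_J|^2.$$

The moduli of the weights in $\Pi_J$ sum to one and are at most $1/m_J$. So $\mathbb E|\Delta\Pi_J\tilde V_J|^2\le24vm_I$, and the triangle inequality yields

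$$\mathbb E|\Delta\xi_I|^2\le Cvm_I.\tag{15}$$

This improves on (14) by the factor $K$.

*Step 3: smallness.* We claim that if $v'\ge v$, and $\mathcal I'\subset\mathcal I$ is nonempty with $m_I\ge L/v'$ for all $I\in\mathcal I'$, then $\mathcal I'$ is $C_0v'$-small.

In this step $I$ ranges over $\mathcal I'$, and sums over $t$ extend over $2m_I\le|t|\le3m_I$. There are at most $3m_I$ such $t$. For $|t|\le3m_I$, split (13) as $e_I=A_{I,t}+G_{I,t}+F_{I,t}$, where

$$A_{I,t}=X_I+\sum_{-Km_I<u\le t}\hat\mu_I(u)W(u),\qquad G_{I,t}=\sum_{t<u\le t+g}\hat\mu_I(u)W(u).$$

We apply Proposition A3 once, to vectors indexed by all the pairs $(I,t)$ in the range of summation. Their coordinates are $\xi_I$, $A_{I,t}$, $G_{I,t}$ and $F_{I,t}$, each composed with $U^{-t}$ and multiplied by $w_I$, where

$$w_I^2=\frac{|I|}{C_3Kv'm_I^2|\mathcal I'|}.$$

After these shifts, every coordinate is split at time zero. If the absolute constant $C_3$ is large enough, (14) gives $\mathbb E|\xi|^2\le1$, and $m_I\ge L/v'$ gives $|G|^2\le\Gamma^2/L$.

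To identify the exceptional events, suppose that $\xi_I(-t)\ne e_I(-t)$. Then $\tilde V_J(k-t)\ne V_J(k-t)$ for some $J\subset I$ and $|k|<m_J$. Since $|k-t|\le2m_J$, this implies $\#_{3m_J}B>m_J$. Thus the event $D_{m_I}$ of Proposition A4 occurs. The union of these events has probability at most $40\tau\le\kappa$, so all the hypotheses of Proposition A3 hold.

Let $N^-$ be the event supplied by that proposition, and put

$$y_I^-=\frac1{m_I^2}\sum_t|A_{I,t}-\mathbb E(\xi_I|\mathcal F_0)|^2\,1\{\text{neither }N^-(t)\text{ nor }H_{m_I}^-(t)\text{ occurs}\}.$$

Shifting each term in Proposition A3 back by $t$ and using (15), we obtain

$$\sum_I|I|\,\mathbb Ey_I^-\le C(\kappa K+1)v'|\mathcal I'|.\tag{16}$$

Now reverse time. The variable $A_{I,t}-e_I$ is $\mathcal G_t$-measurable and has the same increments in $t$ as $A_{I,t}$. Apply Proposition A3 in the same way to $-\xi_I$, with the gap $(t-g,t]$. This gives an event $N^+$ and the bound (16) for

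$$y_I^+=\frac1{m_I^2}\sum_t|A_{I,t}-e_I+\mathbb E(\xi_I|\mathcal G_0)|^2\,1\{\text{neither }N^+(t)\text{ nor }H_{m_I}^+(t)\text{ occurs}\}.$$

The new exceptional event is

$$B'=B_1\cup\{\#_{4n}(N^-\cup N^+)>n/4\text{ for some }n\ge1\}.$$

By Proposition A4 and (2),

$$\mathbb P(B')\le C_2\Big(\frac\tau{\kappa K}+\frac{\tau^2}{\kappa^2}+\frac\varepsilon\kappa\Big)=\tau.\tag{17}$$

Outside $B'$, each $I$ has a sign $\pm$ such that $H_{m_I}^\pm(t)$ occurs for no $|t|\le4m_I$. In the same range, $N^\pm(t)$ occurs for at most $m_I/4$ values of $t$. By (6), outside $B'$ we therefore have

$$|V_I(s)|^2/m_I\le8\{y_I^-(s)+y_I^+(s)\},\qquad|s|\le m_I.$$

Average over $s$ and use (16) with $\kappa K=3C_2$. This gives

$$\sum_I|I|\,\mathbb E[x_I;(B')^c]\le C_0v'|\mathcal I'|$$

for an absolute $C_0\ge2$, which proves the claim.

*Step 4: the arcs in $\mathcal I$ are short.* Suppose that $m_I<L/v$ for some $I\in\mathcal I$. Apply the claim to $\{I\}$ with $v'=L/m_I$. For some $|s|\le m_I$ we get $\mathbb E[|V_I(s)|^2;(B')^c]\le C_0L$. Hence

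$$\mathbb P(|V_I|>5\sqrt{C_0L})\le\tau+1/25<1/10,$$

contrary to the choice of $m_0$.

Thus $m_I\ge L/v$ throughout $\mathcal I$, and the claim shows that $\mathcal I$ is $C_0v$-small. Moreover, $m_I>m_0$, so maximality implies $|I\cap E|<2|I|/K$. Summing over $I$ gives $|\mathcal I|\ge K|E|/2\ge K|\mathcal J|/8$. $\square$

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and clearly (c) implies (a). Assume (b). After multiplying $Q$ by the polynomial with conjugate coefficients, we may suppose that $|Q|^2$ is even. We construct a VMO majorant of $u=\log^+(|Q|^2/f)$. This step uses standard ideas; compare Wolff [20].

For each integer $k\ge0$, cover $\{u>k\}$ by an open set of measure at most $|\{u>k\}|+e^{-k^2}$. List the component arcs of all these sets as $I_1,I_2,\dots$, and let $k_n$ be the level from which $I_n$ comes. By (b),

$$\sum_n|I_n|e^{q(k_n+1)}<\infty\quad\text{for every }q.$$

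Choose $n_1<n_2<\cdots$ so that $\sum_{n>n_j}|I_n|e^{2^j(k_n+1)}\le1$. Let $h_j$ be a continuous function with mean at most 3 such that

$$h_j\ge1+\sum_{n_j<n\le n_{j+1}}e^{2^j(k_n+1)}1_{I_n}.$$

Then $Mh_j$ is continuous and $Mh_j\ge h_j$. By (iv) and the weak type inequality for $M$, the nonnegative functions $\log Mh_j$ are uniformly bounded in BMO and in $L^1$. Therefore

$$\varphi_0=\max_{n\le n_1}(k_n+1)+\sum_{j\ge1}2^{-j}\log Mh_j$$

belongs to VMO. It is at least $k_n+1$ on each $I_n$, so $\varphi_0\ge u$ a.e. (If the list of arcs is finite, a constant will do.)

The even function $p_0(\theta)=|Q(e^{i\theta})|^2e^{-\varphi_0(\theta)-\varphi_0(-\theta)}$ has the form (1) and satisfies $p_0\le f$. Now (c) follows from (iii). $\square$

**Proof of Corollary 3.** By Hölder's inequality,

$$\int|Qf|^r\le\Big(\int|f|^2p\Big)^{r/2}\Big(\int(|Q|^2/p)^{r/(2-r)}\Big)^{1-r/2}.$$

Together with (3), this gives (a).

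The case $r=1$ shows that multiplication by $Q$ maps $L^2(p)$ continuously and injectively into $L^1$. Identify $Z(t)$ with $e^{it\theta}\in L^2(p)$. If $f$ belongs to the closed spans of both the past and the future, then the Fourier coefficients of $Qf$ vanish outside $[1,\deg Q]$. The intersection of these spans therefore has dimension at most $\deg Q$. It is the eigenspace of $T^*T$ for the eigenvalue 1, which proves (b).

Under the hypothesis of (c), $p$ is infinitely differentiable. By (3), it has no zero of infinite order. Its zeros are therefore finite in number and of even order. Dividing them out leaves a smooth positive function, so (1) holds for some polynomial and a smooth $\varphi$. The conclusion follows from (iii). $\square$
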